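\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amssymb,latexsym,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent {\bf Proof \ }}{\hfill ~$\dashv$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\m}{{\mathcal M}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\N}{{\mathcal N}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\imp}{\rightarrow}
\newcommand{\hK}{\hat{K}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\bS}{\bar{\mathsf{S}}}
\newcommand{\bE}{\bar{\mathsf{E}}}
\newcommand{\bH}{\bar{\mathsf{H}}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\st}{\mathit{st}}
\newcommand{\On}{\mathit{On}}
\newcommand{\Flag}{\mathit{Flag}}
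\newcommand{\Good}{\mathit{Good}}
\newcommand{\Mark}{\mathit{Mark}}
\newcommand{\All}{\mathit{All}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Set}{\mathit{Set}}
\newcommand{\Num}{\mathit{Num}}
\newcommand{\Sat}{\mathit{Sat}}

\begin{document}
\title{Multi-agent $APAL$ on the canonical epistemic model is as complex as second-order arithmetic with iterated truth predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of arbitrary public announcement logic on the canonical model of epistemic logic, or equivalently on the modally saturated $S5$ models. For at least two agents and at least one atom, validity on this model is many-one equivalent to true second-order arithmetic with finitely iterated truth predicates. For formulas without announcement operators it is many-one equivalent to true second-order arithmetic. It follows that no axiomatization definable in these structures, finitary or infinitary, is sound and complete for this model, and that quantifiers inside announcements cannot be eliminated.
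\end{abstract}

\section{Introduction}

Arbitrary public announcement logic ($APAL$) \cite{bal08} adds to public announcement logic \cite{plaza} a formula $\Box\phi$, saying that $\phi$ holds after every truthful epistemic announcement. The finitary axiomatization proposed in \cite{bal08} is unsound \cite{kuijer}, but the infinitary one is sound and complete. The completeness proof of Balbiani and van Ditmarsch \cite{bd} uses a canonical model whose states are maximal consistent \emph{theories}, which are closed under the infinitary rule. The customary construction of modal logic would take all maximal finitely consistent \emph{sets}. Since $APAL$ is not compact \cite{bal08}, the Truth Lemma fails for the customary model. This leaves open whether $APAL$ is complete for that model and, if it is not, which rules are missing.

The question matters apart from proof technique. The customary model is bisimilar to the canonical model $\C$ of epistemic logic, in which a state is just a complete description of the facts and of the agents' knowledge of all finite orders. This is the standard universal state space for knowledge \cite{fhv,aumann}. The formulas true throughout $\C$ are also those valid on all modally saturated models.

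We answer the question for at least two agents and at least one atom. The set of formulas true throughout $\C$ is many-one equivalent to the theory of the standard model of second-order arithmetic, expanded with its truth predicate, a truth predicate for that expansion, and so on through all finite stages. On a fixed copy of Cantor space inside $\C$, formulas define exactly the sets definable in these expansions. If announced formulas may not contain $\Box$, we get exactly second-order arithmetic. The lower bounds apply $\Box$ to epistemic formulas only. Thus no collection of infinitary rules that is definable in these structures repairs the incompleteness. Also, some formula is true throughout $\C$ iff every real is constructible. One consequence concerns the ordinary semantics. The case $[\psi]\Box\chi$ is the only announcement case in the Truth Lemma of \cite{bd} without a reduction axiom, and we show that announcements indeed cannot be eliminated.

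The published lower bounds that we know concern the class of all models. There, satisfiability is undecidable \cite{fvd,avdf}, and it is $\Sigma^1_1$-hard once common knowledge is added \cite{gk}. By the completeness theorem, $APAL$ validity on that class is $\Pi^1_1$, so it is far simpler than on $\C$. Quantifiers over \emph{all} sets of worlds are known to give two-agent $S5$ the strength of second-order logic \cite{at}. Our source of complexity is different, as $\Box$ ranges over countably many sets. The quantifiers over reals are the knowledge operators, and the compactness of $\C$ supplies the reals.

We borrow several devices. The use of $\Box$ to say that two routes end in indistinguishable states comes from \cite{fvd,avdf,gk}. Coding relations by oriented paths is standard for graph homomorphisms \cite{hn}, and Turing machines are treated as maps of Cantor space as in \cite{moore}. Condition (G5) below adapts the idea of chain recurrence \cite{conley}. Coding a truth value by one of two trees is familiar from computable structure theory \cite{ak}.

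\section{Syntax}

Let $Atm$ and $Agt$ be finite or countably infinite sets of atoms and agents, effectively given. \emph{Throughout, we assume that $Atm$ contains an atom $p$ and that $Agt$ contains two distinct agents $a$ and $b$.} We let $q$ range over atoms and $g$ over agents.

\begin{definition}[Language]
Formulas are given by
\[ \phi::=q\mid\bot\mid\neg\phi\mid(\phi\vee\phi)\mid K_g\phi\mid[\phi]\phi\mid\Box\phi. \]
The duals of $K_g$, $[\phi]$ and $\Box$ are $\hK_g$, $\langle\phi\rangle$ and $\Diamond$. A formula is
\begin{itemize}
\item \emph{epistemic} iff it is $\Box$-free and $[\cdot]$-free,
\item \emph{shallow} iff $\psi$ is epistemic for each of its subformulas $\Box\psi$,
\item \emph{plain} iff $\psi$ is $\Box$-free for each of its subformulas $[\psi]\chi$.
\end{itemize}
\end{definition}

\begin{definition}[Rank]
The rank of a formula is given by
\[\begin{array}{lll}
\rk(q)=\rk(\bot)=0, & \rk(\neg\phi)=\rk(K_g\phi)=\rk(\phi), & \rk(\Box\phi)=\rk(\phi)+1,\\
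\rk(\phi\vee\psi)=\max\{\rk(\phi),\rk(\psi)\}, & \rk([\phi]\psi)=\rk(\phi)+\rk(\psi).
\end{array}\]
\end{definition}

The $\Box$-depth of \cite{bd} takes a maximum in the last clause. Shallow formulas have $\Box$-depth at most $1$, but their rank is unbounded. We write $APAL$ also for the set of theorems of the infinitary axiomatization in \cite{bd}. Our proofs only use that this axiomatization is sound, that it includes the axioms and rules of $S5$, and that its rules form an arithmetical set.

\section{Semantics}

\begin{definition}[Model and truth]
A model $\m=(W,R,V)$ has a nonempty set $W$ of worlds, an equivalence relation $R_g$ on $W$ for each agent, and a set $V(q)\subseteq W$ for each atom. Atoms and Boolean connectives are interpreted as usual, and
\[\begin{array}{lcl}
\m,w\models K_g\phi &\mbox{iff}& \m,v\models\phi \mbox{ whenever } wR_gv,\\
\m,w\models[\psi]\phi &\mbox{iff}& \m,w\models\psi \mbox{ implies } \m^\psi,w\models\phi,\\
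\m,w\models\Box\phi &\mbox{iff}& \m,w\models[\psi]\phi \mbox{ for all epistemic } \psi.
\end{array}\]
Here $\m^\psi$ is the restriction of $\m$ to the truth set $\|\psi\|^\m$. The set of formulas true at all worlds of $\m$ is $\Th(\m)$.
\end{definition}

We use two known facts without further mention. First, from a $\Box$-free formula one can compute an equivalent epistemic formula \cite{plaza}. Second, bisimilar worlds satisfy the same formulas. The latter follows by induction on formulas, because restricting two models by a bisimulation-invariant formula preserves bisimilarity of the remaining worlds.

A \emph{real} is an element of Cantor space $2^\omega$. For reals $r,s$, we write $r\oplus s$ for $r_0s_0r_1s_1\ldots$

\begin{definition}[Iterated truth predicates]
Let $\A_0=(\mathbb{N},2^\omega,0,1,+,\times,\in)$ be the standard model of second-order arithmetic, with equality of numbers. Given $\A_k$, let
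\[ T_{k+1}=\{0^e1r: e \mbox{ is the G\"odel number of a formula $\sigma(v)$ of $\A_k$, and } \A_k\models\sigma(r)\}, \]
where $v$ is a fixed variable for reals and no other variable is free in $\sigma$. Let $\A_{k+1}$ expand $\A_k$ with the predicate $T_{k+1}$, and let $\A_\omega$ expand $\A_0$ with all $T_k$. The set of sentences true in $\A_k$ is $\Th(\A_k)$, for $k\leq\omega$.
\end{definition}

`Definable' means definable without parameters. By Tarski's diagonal argument, $\Th(\A_k)$ is not definable in $\A_k$, and $T_{k+1}$ is not definable in $\A_k$ even with real parameters. In particular $T_1$ is not projective.

\section{Canonical model}

\begin{definition}[Canonical models]
The worlds of $\C$ are the maximal $S5$-consistent sets of epistemic formulas. The worlds of $\C'$ are the maximal finitely consistent sets of formulas, where a set is \emph{finitely consistent} iff no finite conjunction of its members has its negation in $APAL$. In both models, $xR_gy$ iff $\{\phi:K_g\phi\in x\}\subseteq y$, and $x\in V(q)$ iff $q\in x$.
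\end{definition}

A model is \emph{saturated} iff each set of epistemic formulas that is finitely satisfiable in an $R_g$-class is satisfiable in that class. The following facts are standard \cite{bdrv}. An epistemic formula is true at a world $x$ of $\C$ iff it belongs to $x$. The truth sets of epistemic formulas are the clopen sets of a compact metrizable topology on $\C$. The relations $R_g$ are closed in this topology, and $\C$ is saturated. Finally, $xR_gy$ iff $x$ and $y$ contain the same formulas $K_g\psi$.

\begin{lemma}\label{same}
If $\m$ is saturated, the map sending a world to its epistemic theory is a bisimulation between $\m$ and $\C$. Hence $\Th(\C)$ is the set of formulas valid on all saturated models. Moreover, $\Th(\C')=\Th(\C)$.
\end{lemma}
\begin{proof}
For the first claim only the back condition needs proof. If the theory of $w$ is $R_g$-related to $y$, then $y$ is finitely satisfiable in the $R_g$-class of $w$. So $y$ is the theory of a world in that class.

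An epistemic formula is in $APAL$ iff it is a theorem of $S5$. So $x\mapsto x^{el}$, the epistemic part of $x$, maps $\C'$ onto $\C$. It preserves atoms and relations. Suppose $x^{el}R_gy$. Then $\{\phi:K_g\phi\in x\}\cup y$ is finitely consistent. Otherwise $(\phi\imp\neg\psi)\in APAL$ for some $K_g\phi\in x$ and $\psi\in y$, whence $K_g\neg\psi\in x$ and $\neg\psi\in y$. A maximal extension of this set gives the back condition.
\end{proof}

By G\"odel numbering, we regard the worlds of $\C$ as reals. The domain, relations and valuation of $\C$ are then arithmetical.

\begin{lemma}[Upper bounds]\label{upper}
From $\phi$ one can compute a definition of $\|\phi\|^\C$ in $\A_{\rk(\phi)}$. If $\phi$ is plain, one can compute a definition in $\A_0$.
\end{lemma}
\begin{proof}
By recursion on $\phi$ we construct a program with the following task. Given $k$ and a definition in $\A_k$ of a set $D$ of worlds, it returns a definition in $\A_{k+\rk(\phi)}$ of the truth set of $\phi$ in the restriction of $\C$ to $D$. Atoms and Boolean connectives are immediate, and $K_g$ needs one quantifier over reals. This handles all epistemic formulas. For $[\psi]\chi$, run the program for $\psi$ and give its output to the program for $\chi$.

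For $\Box\chi$, the preceding cases provide a computable function $e$ such that, for epistemic $\psi$, the formula of $\A_{k+\rk(\chi)}$ with number $e(\psi)$ defines the truth set of $[\psi]\chi$ in the restriction. From a program for $e$ we obtain an arithmetical definition of $e$. The required formula says that $0^{e(\psi)}1x\in T_{k+\rk(\chi)+1}$ for all epistemic $\psi$.

For $\Box$-free $\delta$ and $\psi$, compute an epistemic formula $\delta*\psi$ equivalent to $\langle\delta\rangle\psi$. By recursion on plain $\phi$ we define a formula $\Sat_\phi(x,\delta)$ of $\A_0$, in which $\delta$ is a number variable ranging over epistemic formulas. For $\delta\in x$, it expresses $\C^\delta,x\models\phi$. The clauses for the modalities are
\[\begin{array}{lcl}
\Sat_{K_g\chi}(x,\delta)&:=&\forall y\,(xR_gy\wedge\delta\in y\imp\Sat_\chi(y,\delta)),\\
\Sat_{[\psi]\chi}(x,\delta)&:=&\delta*\psi\in x\imp\Sat_\chi(x,\delta*\psi),\\
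\Sat_{\Box\chi}(x,\delta)&:=&\mbox{for all epistemic }\psi,\ \delta*\psi\in x\imp\Sat_\chi(x,\delta*\psi).
\end{array}\]
Then $\|\phi\|^\C$ consists of the worlds $x$ with $\Sat_\phi(x,\top)$.
\end{proof}

\section{Cells and walks}

In this section $\m$ is an arbitrary model. We picture it as a bipartite directed graph. The vertices on one side are the $R_a$-classes, which we call \emph{cells}. Those on the other side are the $R_b$-classes. Each world is an arrow between its two classes. It leaves its cell if it satisfies $p$, and enters its cell otherwise. Other atoms and agents do not appear in this picture, but announcements may mention them.

A \emph{cell formula} is a Boolean combination of formulas $K_a\psi$. Its truth value is constant on each cell. A cell \emph{survives} $\psi$ iff it meets $\|\psi\|^\m$, and we then identify it with the corresponding cell of $\m^\psi$.

\begin{definition}[Walk and route]
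For $1\leq j\leq 6$, let $\ell_j$ be the sequence of ten signs ${+}^{j+1}\,{-}\,{+}^{8-j}$. There are five \emph{letters} $\sS_0,\sS_1,\sE,\sP,\sH$. The \emph{shape} of the $j$-th letter is $\ell_j\,{-}^2\,{+}\,{-}^7$; its second half is $\ell_6$ travelled backwards.

For a letter $\kappa$, a \emph{$\kappa$-walk} starts in a cell and crosses $20$ arrows, not necessarily distinct. It crosses the $i$-th forwards if the $i$-th sign of the shape of $\kappa$ is $+$, and backwards otherwise. If it leads from $c$ to $d$, then $d$ is a \emph{$\kappa$-successor} of $c$ and $c$ is a \emph{$\bar\kappa$-successor} of $d$. A \emph{route} is a word $\alpha$ in the symbols $\kappa$ and $\bar\kappa$. Its successor relation is obtained by composition from left to right. The empty route is $\epsilon$.
\end{definition}

Let $g_i=b$ for odd $i$ and $g_i=a$ for even $i$. Given $\kappa$, let $\lambda_i=p$ if $i$ is odd and the $i$-th sign is $+$, or $i$ is even and the $i$-th sign is $-$. Otherwise let $\lambda_i=\neg p$. Then a $\kappa$-walk is a sequence of worlds $w_1,\ldots,w_{20}$ with $w_i\models\lambda_i$ and $w_iR_{g_i}w_{i+1}$. Note that $\lambda_1=\lambda_{20}=p$, and that every walk in a restriction of $\m$ is a walk in $\m$. For a cell formula $\chi$, put
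\[ \hK_\kappa\chi:=\hK_a(\lambda_1\wedge\hK_b(\lambda_2\wedge\hK_a(\lambda_3\wedge\cdots\wedge\hK_b(\lambda_{20}\wedge\chi)\cdots))). \]
Define $\hK_{\bar\kappa}\chi$ likewise, with the $\lambda_i$ in reverse order. Composition gives, for each route $\alpha$, a cell formula $\hK_\alpha\chi$ saying that some $\alpha$-successor satisfies $\chi$. Its dual is $K_\alpha\chi$.

Next, let $\mu_1=\lambda_1\wedge\chi$ and $\mu_{i+1}=\lambda_{i+1}\wedge\hK_{g_i}\mu_i$, and let $\mu'_{20}=\top$ and $\mu'_i=\hK_{g_i}(\lambda_{i+1}\wedge\mu'_{i+1})$. The formula $\On_\kappa(\chi):=\bigvee_i(\mu_i\wedge\mu'_i)$ is true at a world iff that world lies on a $\kappa$-walk starting in a cell that satisfies $\chi$. We abbreviate
\[\begin{array}{lll}
\On:=\bigvee_\kappa\On_\kappa(\top), & \Flag:=\hK_a\neg p, & \Good:=\Flag\wedge K_a(\neg p\imp\neg\On),\\[2pt]
\All\,\chi:=K_{\sH\bH}\chi, & \Mark:=\Flag\wedge\hK_\sH\top, & \blacklozenge\chi:=\hK_a(p\wedge\Diamond\chi).
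\end{array}\]
The following observation is immediate from these definitions.

\begin{lemma}\label{keep}
Let $\chi$ be an epistemic cell formula. The announcement of the epistemic formula $p\vee\On\vee\chi$ keeps all $p$-worlds and all $\kappa$-walks. A surviving cell that satisfied $\Good$ before it satisfies $\Flag$ after it iff the cell satisfied $\chi$ before it.
\end{lemma}

We use $\Box$ in just two tests. The first compares the ends of two routes $\alpha,\beta$, not both empty:
\[ \Eq(\alpha,\beta):=\hK_\alpha\top\wedge\hK_\beta\top\wedge K_\alpha\Good\wedge K_\beta\Good\wedge\neg\blacklozenge(\hK_\alpha\Flag\wedge\hK_\beta\neg\Flag). \]

\begin{lemma}\label{eq}
A cell $c$ satisfies $\Eq(\alpha,\beta)$ iff it has $\alpha$-successors and $\beta$-successors, all of them satisfy $\Good$, and all of them satisfy the same epistemic cell formulas. In $\C$, the last condition means that they are all the same cell.
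\end{lemma}
\begin{proof}
Assume the first four conjuncts. Since $c$ is an end of a walk, it contains a $p$-world. If the successors do not all agree, then some epistemic cell formula $\chi$ is true in an $\alpha$-successor and false in a $\beta$-successor. By Lemma~\ref{keep}, the last conjunct fails.

Conversely, suppose that after an epistemic announcement $\psi$ there are an $\alpha$-successor $d$ satisfying $\Flag$ and a $\beta$-successor $d'$ satisfying $\neg\Flag$. These are also such successors in $\m$. There, $\hK_a\langle\psi\rangle\Flag$ is true in $d$ and false in $d'$. This formula is equivalent to an epistemic cell formula.
\end{proof}

The second test asserts the existence of a set of cells with given closure properties.

\begin{definition}[Region and condition]
A \emph{region} is the set $X$ of all $\bH$-successors of a cell $h$, provided that each member of $X$ satisfies $\Good$ and has $h$ as its only $\sH$-successor, and that $X$ is closed under $\kappa$-successors and $\bar\kappa$-successors for all $\kappa\neq\sH$.

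A \emph{condition} $\delta(\sharp)$ is built with $\wedge$ and $\vee$ from clauses $\hK_\alpha\top$, $\hK_\alpha\sharp$ and $\hK_\alpha\neg\sharp$, where $\alpha$ contains neither $\sH$ nor $\bH$. For a set $U$ of cells, $\delta(U)$ is evaluated by reading $\sharp$ as membership in $U$. For conditions $\delta_0,\delta$, put
\[ \Set(\delta_0,\delta):=\blacklozenge\big(\Mark\wedge\delta_0(\Mark)\wedge\All(\Mark\imp\delta(\Mark))\big). \]
\end{definition}

\begin{lemma}\label{set}
Let $X$ be a region and $x\in X$. Then $x$ satisfies $\Set(\delta_0,\delta)$ iff there is a set $U\subseteq X$, defined within $X$ by an epistemic cell formula, such that $x\in U$, $x$ satisfies $\delta_0(U)$, and every member of $U$ satisfies $\delta(U)$.
\end{lemma}
\begin{proof}
$(\Leftarrow)$ Let $\chi$ define $U$, and announce $p\vee\On\vee\chi$ at a $p$-world of $x$. By Lemma~\ref{keep}, the successor relations are unchanged, and $\Mark$ now defines $U$ within $X$.

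$(\Rightarrow)$ Let $\psi$ be the witnessing announcement. Let $U$ consist of the members of $X$ that survive and satisfy $\Mark$ in $\m^\psi$. It contains $x$, and it is defined within $X$ by $\hK_a\langle\psi\rangle\Mark$. Let $y\in U$. Both $x$ and $y$ start an $\sH$-walk in $\m^\psi$, and both walks must end in $h$. So $y$ is an $\sH\bH$-successor of $x$ in $\m^\psi$, and satisfies $\delta(\Mark)$ there. Each clause true at $y$ in $\m^\psi$ is witnessed by a surviving cell $z$ that is also a successor in $\m$. Hence $z\in X$, and $z\in U$ iff $z$ satisfies $\Mark$ in $\m^\psi$. So the clause is true at $y$ in $\m$ with $U$ for $\sharp$. As conditions are positive combinations of clauses, $y$ satisfies $\delta(U)$. The same argument applies to $x$ and $\delta_0$.
\end{proof}

We call such a set $U$ a \emph{witness}.

\section{Reals}

The letters are intended to denote the following maps, where $*$ is one extra point:
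\[ \sS_i(r)=ir,\qquad \sE(r\oplus s)=r,\qquad \sP(r\oplus s)=s\oplus r,\qquad \sH(r)=*. \]

\begin{definition}
The formula $\gamma_0$ is $\hK_\sH\top\wedge\All\,\chi$, where $\chi$ is the conjunction of the following formulas, for $i,j\in\{0,1\}$.
\begin{description}
\item[(G1)] $\Good$, and $\Eq(\kappa,\kappa)$ for each letter $\kappa$;
\item[(G2)] $K_\alpha\hK_\sH\top$ and $\hK_\alpha\top\imp\Eq(\alpha\sH,\sH)$, for each letter $\kappa\neq\sH$ and $\alpha\in\{\kappa,\bar\kappa\}$;
\item[(G3)] $\Eq(\sS_i\bS_i,\epsilon)$, \ $\hK_{\bS_0}\top\leftrightarrow\neg\hK_{\bS_1}\top$, \ and $\hK_{\bE}\top$;
\item[(G4)] $\Eq(\sS_j\sS_i\sE,\ \sE\sS_i)$ and $\Eq(\sS_j\sS_i\sP,\ \sP\sS_i\sS_j)$;
\item[(G5)] $\Eq(\sS_0,\epsilon)\vee\Set(\hK_{\sS_0}\neg\sharp,\ \hK_{\bS_1}\top\vee\hK_{\bS_0}\sharp)$.
\end{description}
\end{definition}

This formula is shallow and $[\cdot]$-free. We first give it a saturated model.

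\begin{definition}[Intended model]
The model $\N$ is given by the following graph. Start with the \emph{points} $2^\omega\cup\{*\}$. For each real $r$ and letter $\kappa$, join $r$ to $\kappa(r)$ by a path with the shape of $\kappa$ and with new inner vertices. Its arrows are the worlds $(r,\kappa,1),\ldots,(r,\kappa,20)$. For each point $c$, add an arrow $f_c$, its \emph{flag}, from a new vertex to $c$. The cells are the points and the vertices at even positions on the paths. The other vertices are the $R_b$-classes. This determines $R_a$, $R_b$ and $V(p)$. Other agents have the identity relation, and other atoms are false. For a real $r$, let $x_r$ be the epistemic theory of $f_r$.
\end{definition}

\begin{lemma}\label{intended}
In $\N$, the $\kappa$-walks are exactly the paths added for $\kappa$, and each real satisfies $\gamma_0$. The map $r\mapsto x_r$ is computable and injective, and $\C,x_r\models\phi$ iff $\N,f_r\models\phi$, for all $\phi$.
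\end{lemma}
\begin{proof}
Give the points height $0$, and let every arrow raise the height by $1$. Cells have heights between $0$ and $8$. Only points have height $0$, and only midpoints of paths have height $8$. So the first ten steps of a $\kappa$-walk lead from a point to a midpoint, and the last ten lead back to a point. The only ways to get from a midpoint to a point in ten steps are the two halves of its path. Since $\ell_1,\ldots,\ell_6$ are distinct, the first claim follows.

Thus $\On$ fails exactly at the flags. The only $\neg p$-world of a point is its flag, so all points satisfy $\Good$, and $2^\omega$ is a region. The reals beginning with $u_0\ldots u_n$ are defined within it by
\begin{equation}\label{prefix} \hK_{\bS_{u_0}\cdots\bS_{u_n}}\top. \end{equation}
In particular $r\mapsto x_r$ is injective. Lemma~\ref{eq} now gives (G1)--(G4). The first disjunct of (G5) holds at $0^\omega$. At $0^n1s$ the second holds by Lemma~\ref{set}: a witness is the set of reals with a $1$ among their first $n+1$ bits.

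The worlds of $\N$ form finitely many copies of $2^\omega$ and one isolated point. The vertices form a space of the same kind, with two isolated points. Let $\pi_a,\pi_b$ send a world to its two classes. On each copy, these maps act as the identity or as one of the five letters. So images and preimages of clopen sets are clopen, and can be computed. Since $\|\hK_g\psi\|^\N=\pi_g^{-1}\pi_g\|\psi\|^\N$ for $g\in\{a,b\}$, the truth set of each epistemic formula is clopen and can be computed from the formula. Hence $r\mapsto x_r$ is computable. All equivalence classes are compact, so $\N$ is saturated, and Lemma~\ref{same} applies.
\end{proof}

We now study an arbitrary cell of $\C$ satisfying $\gamma_0$. Give the set of cells of $\C$ the topology generated by the epistemic cell formulas. It is Hausdorff and has a countable clopen basis, and the map from worlds to cells is continuous. If $X$ is a compact set of cells, its relatively clopen subsets are exactly those defined within $X$ by epistemic cell formulas.

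\begin{lemma}\label{stream}
Let $c$ be a cell of $\C$ satisfying $\gamma_0$, and let $X_c$ be the set of its $\sH\bH$-successors.
\begin{enumerate}
\item $X_c$ is a compact region containing $c$, on which $\sS_0,\sS_1,\sE,\sP$ define continuous maps.
\item There is a continuous map $\st:X_c\imp2^\omega$ commuting with these four maps. A cell $x\in X_c$ has an $\bS_i$-successor iff $\st(x)$ begins with $i$, and this successor is unique.
\item For all $x\in X_c$ and $s\in2^\omega$ there is $y\in X_c$ with $\sE(y)=x$ and $\st(y)=\st(x)\oplus s$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. As $c$ has an $\sH$-successor $h$, we have $c\in X_c$. All members of $X_c$ satisfy (G1)--(G5). By (G1) and Lemma~\ref{eq}, each has exactly one $\kappa$-successor for each letter $\kappa$. So $X_c$ is the set of $\bH$-successors of $h$, and by (G2) it is a region. The $\sH$-walks ending in $h$ form a closed subset of $\C^{20}$, and $X_c$ is a continuous image of this set. So $X_c$ is compact. The maps are continuous because $\hK_\kappa\chi$ defines the preimage of the set defined by $\chi$.

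2. By (G3), $\sS_0$ and $\sS_1$ are injective and their images partition $X_c$. Write $u\cdot x$ for $\sS_{u_0}(\cdots\sS_{u_n}(x)\cdots)$, where $u=u_0\ldots u_n$. Let $\st(x)$ be the unique real such that $x\in u\cdot X_c$ for each of its prefixes $u$. The set $u\cdot X_c$ is defined by (\ref{prefix}), so $\st$ is continuous. Clearly $\st(\sS_i(x))=i\,\st(x)$. By (G4),
\[ \sE(ij\cdot x)=i\cdot\sE(x)\qquad\mbox{and}\qquad\sP(ij\cdot x)=ji\cdot\sP(x). \]
Iterating these equations shows that $\st$ commutes with $\sE$ and $\sP$.

3. Let $r=\st(x)$. For each $n$, write $x=r_0\ldots r_n\cdot x_n$. By (G3) there is $z_n\in X_c$ with $\sE(z_n)=x_n$. Then $y_n=r_0s_0\ldots r_ns_n\cdot z_n$ satisfies $\sE(y_n)=x$, and $\st(y_n)$ converges to $r\oplus s$. Let $y$ be the limit of a convergent subsequence of the $y_n$.
\end{proof}

The map $\st$ need not be injective, as cells may carry further information. We need formulas whose truth does not depend on that information.

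\begin{definition}[Representation]
A cell formula $\gamma$ is \emph{admissible} iff it implies $\gamma_0$ and is true at every real in $\N$. A cell formula $\phi$ \emph{represents} $A\subseteq2^\omega$ \emph{under} an admissible $\gamma$ iff, for every cell $c$ of $\C$ satisfying $\gamma$ and every $x\in X_c$,
\[ \C,x\models\phi\quad\mbox{iff}\quad\st(x)\in A. \]
\end{definition}

By Lemma~\ref{intended}, $\gamma_0$ is admissible. If $\gamma$ is admissible, then the cell $c$ of $x_r$ satisfies $\gamma$, and $\st(c)=r$ by (\ref{prefix}). So if $\phi$ represents $A$ under $\gamma$, then
\begin{equation}\label{back} r\in A\quad\mbox{iff}\quad\C,x_r\models\phi\quad\mbox{iff}\quad\N,f_r\models\phi. \end{equation}

The next lemma separates finite counters from infinite ones. It is the only place where (G5) is used.

\begin{lemma}\label{num}
The formula $\Num:=\Set\big(\top,\ \hK_{\bS_1}\top\vee(\hK_{\bS_0}\neg\sharp\wedge\hK_{\bS_0\bS_0}\sharp)\big)$ represents $\{0^{2n}1s:n\in\mathbb{N},\,s\in2^\omega\}$ under $\gamma_0$.
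\end{lemma}
\begin{proof}
Let $c$ satisfy $\gamma_0$ and let $x\in X_c$. We use Lemma~\ref{set} and distinguish three cases.

\medskip\noindent{\bf Case $\st(x)=0^{2n}1s$.} The cells $y$ such that $\st(y)$ begins with $0^{2m}1$ for some $m\leq n$ form a witness.

\medskip\noindent{\bf Case $\st(x)=0^{2n+1}1s$.} A witness would contain a cell $y$ with $\st(y)=01s$. But such a cell satisfies neither disjunct of the condition.

\medskip\noindent{\bf Case $\st(x)=0^\omega$.} Let $Z=\st^{-1}(0^\omega)$. The map $\sS_0$ is a continuous bijection of this compact set. Let $t$ be its continuous inverse. We claim that every nonempty closed $Y\subseteq Z$ with $t(Y)\subseteq Y$ contains a fixed point of $t$. By compactness and Zorn's lemma, we may take $Y$ minimal. Let $y\in Y$ and suppose $t(y)\neq y$. Then the first disjunct of (G5) fails at $t(y)$. The second provides a clopen $U'$ with $t(y)\in U'$, $y\notin U'$ and $t(U'\cap Z)\subseteq U'$. So $Y\cap U'$ contradicts the minimality of $Y$, and the claim follows.

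Suppose that $U$ is a witness for $\Num$ at $x$. For each $y\in U\cap Z$ we have $t(y)\notin U$ and $t(t(y))\in U$. So $Y=(U\cap Z)\cup t(U\cap Z)$ is nonempty and closed, and $t(Y)\subseteq Y$. On $Y$, every application of $t$ changes membership in $U$. Hence $Y$ has no fixed point, contrary to the claim.
\end{proof}

A set of reals is \emph{effectively open} iff it consists of the reals having a prefix in some recursively enumerable set of words.

\begin{lemma}\label{open}
From an index of an effectively open set $A$, one can compute a shallow $[\cdot]$-free formula representing $A$ under $\gamma_0$.
\end{lemma}
\begin{proof}
Regard $r\oplus s$ as a pair of stacks. Since $(ir)\oplus s=i(s\oplus r)$, the routes $\sP\sS_i$ and $\bS_i\sP$ push and pop the bit $i$ on the first stack, and $\sS_i\sP$ and $\sP\bS_i$ do so on the second. An \emph{instruction} is a partial map $ur\oplus vs\mapsto u'r\oplus v's$, for fixed words $u,v,u',v'$. It is a homeomorphism between clopen sets, and we identify it with a route $\alpha$ of pops and pushes that performs it. By Lemma~\ref{stream}, $x\in X_c$ has an $\alpha$-successor iff $\st(x)$ is in the domain of the instruction, and $\st$ then maps the successor to the image of $\st(x)$.

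Take a deterministic Turing machine with one two-way infinite tape that behaves as follows. Started with $r$ written leftwards and $0^{2n}1s$ rightwards from its head, it accepts if a prefix of $r$ is enumerated for $A$ within $n$ steps, and it rejects otherwise. Store the state and the tape left of the head in the first stack, and the rest of the tape in the second. The state and a finite portion of tape around the head are written in binary blocks of a fixed length. In each stack these are followed by a marker block, and then by the remaining input bits.

A total instruction $\alpha_0$ produces the initial configuration by pushing the two markers and the initial state. A step of the machine pops the state and one symbol from each stack, where a symbol is either a tape block or the marker together with the next bit. It then pushes back any marker it popped, and the updated blocks. Add the instruction that pops the accepting state and pushes it back, and give the rejecting state no instruction. We obtain instructions $\alpha_1,\ldots,\alpha_m$ with pairwise disjoint domains. Put
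\[ \mathit{Acc}:=\hK_{\alpha_0}\Set\big(\top,\ \hK_{\alpha_1}\sharp\vee\cdots\vee\hK_{\alpha_m}\sharp\big). \]

Let $y\in X_c$ with $\st(y)=r\oplus0^{2n}1s$, and let $z$ be its $\alpha_0$-successor. We show that $y$ satisfies $\mathit{Acc}$ iff the machine accepts. Suppose it rejects. A witness at $z$ would contain, by induction, a cell for each configuration of the run. This is impossible for the last configuration, to which no instruction applies. Suppose it accepts after $l$ steps. The reals from which the same $l$ instructions lead to the accepting state form a clopen set containing $\st(z)$. Let $O$ be the union of its images after $0,\ldots,l$ of these instructions. Then $O$ is clopen, and from each member of $O$ some $\alpha_i$ with $i\geq1$ leads into $O$. So $\st^{-1}(O)$ is a witness.

By Lemmas~\ref{stream}(3) and~\ref{num}, the formula $\hK_{\bE}(\hK_{\sP\sE}\Num\wedge\mathit{Acc})$ represents $A$.
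\end{proof}

\section{Truth predicates}

\begin{lemma}\label{closure}
Let $k\geq0$, and let $\tau_1,\ldots,\tau_k$ represent $T_1,\ldots,T_k$ under an admissible $\gamma$. From a formula $\sigma(v)$ of $\A_k$, one can compute a formula $\sigma^*$ representing $\{r:\A_k\models\sigma(r)\}$ under $\gamma$. It is built from the $\tau_j$ and from shallow $[\cdot]$-free formulas by Boolean connectives and knowledge operators.
\end{lemma}
\begin{proof}
Code a number $n$ by any real $0^n1s$. Being a code is an effectively open property, and so are the atomic relations of $\A_0$ when numbers are given by codes. Hence $\sigma(v_1)$ can be rewritten as $Q_2v_2\cdots Q_nv_n\,\sigma'$, where all quantifiers range over reals and $\sigma'$ is a Boolean combination of effectively open relations and of formulas $T_j(v_i)$.

Code $(r^1,\ldots,r^n)$ by $(\cdots(r^1\oplus r^2)\oplus\cdots)\oplus r^n$. This is a computable homeomorphism, and each coordinate is extracted by a route $\alpha$ in $\sE$ and $\sP$. So $\sigma'$ is represented by a Boolean combination of formulas from Lemma~\ref{open} and formulas $\hK_\alpha\tau_j$. By Lemma~\ref{stream}, if $\phi$ represents $B$, then $\hK_{\bE}\phi$ represents $\{r:\exists s\ r\oplus s\in B\}$, and dually for $K_{\bE}\phi$. This handles the quantifiers, from the innermost outwards.
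\end{proof}

So far each quantifier over reals has cost further knowledge operators. A truth predicate must cover any number of quantifiers with one formula. To get one, we make an announcement that leaves only evaluation trees, and let $\Box$ compare two such trees to all depths at once.

\begin{lemma}\label{jump}
For each $k\geq0$ one can compute shallow formulas $\gamma_k,\tau_1,\ldots,\tau_k$ such that $\gamma_k$ is admissible and $\tau_1,\ldots,\tau_k$ represent $T_1,\ldots,T_k$ under $\gamma_k$.
\end{lemma}
\begin{proof}
We use induction on $k$. We already have $\gamma_0$. Assume the result for $k$. By Lemma~\ref{closure}, all sets of reals definable in $\A_k$ are represented under $\gamma_k$ by shallow formulas.

\medskip\noindent{\bf Evaluation trees.} Consider sentences of $\A_k$ with numbers and reals as parameters, counting $\top$ and $\bot$ as atomic. We rewrite them using only the connective `neither \ldots\ nor' and the quantifier `for no'. The \emph{components} of a non-atomic sentence are its two arguments or its instances. The sentence is true iff none of its components is true. Its \emph{height} is the nesting depth of the two operators.

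A \emph{label} is the symbol $\mathit{end}$, a pair $(n,\sigma)$, or a triple $(n,\sigma,t)$, where $\sigma$ is a sentence of height at most $n$ and $t\in\{\top,\bot\}$. Labels have the following children.
\begin{itemize}
\item The children of $(n,\sigma,t)$ are $(n,\sigma)$ and $(n,t)$.
\item The children of $(n+1,\sigma)$ are $(n,\bot)$, all $(n,\sigma')$ with $\sigma'$ a component of $\sigma$, and also $(n,\top)$ if $\sigma$ is atomic and false.
\item The label $(0,\sigma)$ has the single child $\mathit{end}$ if $\sigma$ is false, and none otherwise. The label $\mathit{end}$ has no child.
\end{itemize}
The \emph{type} of $(n,\sigma)$ consists of $n$ and the truth value of $\sigma$, and $\mathit{end}$ is its own type. The type of a label determines the set of types of its children:
\begin{equation}\label{types}
\begin{array}{ll}
(n+1,\mathrm{true})\mapsto\{(n,\mathrm{false})\}, & (0,\mathrm{true})\mapsto\emptyset,\\
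(n+1,\mathrm{false})\mapsto\{(n,\mathrm{false}),(n,\mathrm{true})\},\quad & (0,\mathrm{false})\mapsto\{\mathit{end}\}.
\end{array}
\end{equation}

Code labels injectively by reals in the usual way, so that the syntactic operations are definable in $\A_0$. The child relation is then definable in $\A_k$, as it only refers to the truth of atomic sentences. Say that $r\oplus s$ \emph{has the label} coded by $s$, if there is one, and that a cell $x$ has the label of $\st(x)$. Let $B$ be the set of reals $y$ such that $y$ and $\sE(y)$ have labels, the first being a child of the second. Let $\beta$ represent $B$ under $\gamma_k$, and put
\[\theta:=\neg\On\vee\On_\sE(\beta),\qquad
\gamma':=\All(\beta\leftrightarrow\hK_a\langle\theta\rangle\hK_\sE\top),\qquad
\eta:=\hK_a\langle\theta\rangle\Eq(\bE,\bE).\]

\medskip\noindent{\bf Claim 1.} {\em Let a cell $c$ of $\C$ satisfy $\gamma_k\wedge\gamma'$, and let $y\in X_c$ have label $(n,\sigma,t)$. If $y$ satisfies $\eta$, then $\sigma$ and $t$ have the same truth value.}

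\smallskip
By $\gamma'$, a cell $z\in X_c$ survives $\theta$ with an $\sE$-successor iff $\st(z)\in B$. This successor can only be $\sE(z)$. Recall that $X_c$ is closed under $\bE$-successors. So, by Lemma~\ref{stream}(3), if a surviving member of $X_c$ has a label, then its $\bE$-successors in $\C^\theta$ all have labels, and these are exactly the children of its label. Put $\nu_0=\neg\hK_{\bE}\top$ and $\nu_{m+1}=\neg\hK_{\bE}\nu_m$. By induction on $m$ and (\ref{types}), a surviving member of $X_c$ with label $(m,\sigma')$ satisfies $\nu_m$ in $\C^\theta$ iff $\sigma'$ is true. By Lemma~\ref{eq}, applied to $\C^\theta$, all $\bE$-successors of $y$ there agree on $\nu_n$. This proves the claim.

\medskip\noindent{\bf Claim 2.} {\em In $\N$, every real satisfies $\gamma'$. If a real $y$ has label $(n,\sigma,t)$, and $\sigma$ and $t$ have the same truth value, then $y$ satisfies $\eta$.}

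\smallskip
By Lemma~\ref{intended} and (\ref{back}), the model $\N^\theta$ consists of the flags and the $\sE$-paths starting in $B$. This gives $\gamma'$. Triples are not children, so $y\notin B$. Hence the connected component of $y$ in $\N^\theta$ is a tree with root $y$. Each point in it has its flag, and each point $z\neq y$ in it is joined to its parent $\sE(z)$ by an $\sE$-path. Relate two points of this tree iff the sequences of types met on the way down from $y$ to them are equal. Related points other than $y$ have related parents. By (\ref{types}), each child of one of two related points is related to a child of the other. So we obtain a bisimulation by linking, for related $z$ and $z'$, the flags $f_z$ and $f_{z'}$ and, if $z\neq y$, the worlds $(z,\sE,i)$ and $(z',\sE,i)$ for each $i$. The children of $y$ have the same type, so they satisfy the same cell formulas in $\N^\theta$. They also satisfy $\Good$ there. The claim follows by Lemma~\ref{eq}.

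\medskip\noindent{\bf The new formulas.} For $t\in\{\top,\bot\}$, let $D_t$ be the set of reals $(0^e1r)\oplus s$ such that $e$ is the number of a formula of $\A_k$ with at most $v$ free, and $s$ codes $(n,\sigma(r),t)$, where $\sigma(v)$ is the rewritten formula and $n$ is its height. This set is definable in $\A_0$. Let $\zeta_t$ represent it under $\gamma_k$, and put
\[ \tau^t:=\hK_{\bE}(\zeta_t\wedge\eta),\qquad
\gamma_{k+1}:=\gamma_k\wedge\gamma'\wedge\All(\hK_{\bE}\zeta_\top\imp\tau^\top\vee\tau^\bot),\qquad
\tau_{k+1}:=\tau^\top. \]
By Claim 2 and (\ref{back}), $\gamma_{k+1}$ is admissible. Let $c$ satisfy $\gamma_{k+1}$ in $\C$, and let $x\in X_c$. If $x$ satisfies $\tau^\top$, then $\st(x)\in T_{k+1}$ by Claim 1. Conversely, let $\st(x)\in T_{k+1}$. Then $x$ satisfies $\hK_{\bE}\zeta_\top$ by Lemma~\ref{stream}(3), and it does not satisfy $\tau^\bot$ by Claim 1. So it satisfies $\tau^\top$, by the last conjunct of $\gamma_{k+1}$. Thus $\tau_{k+1}$ represents $T_{k+1}$. The earlier representations remain correct, since $\gamma_{k+1}$ implies $\gamma_k$. All these formulas are shallow, and the construction is effective in $k$.
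\end{proof}

\section{Incompleteness}

We can now prove the main result. The \emph{trace} of a formula $\phi$ is the set $\{r\in2^\omega:\C,x_r\models\phi\}$. The standing assumption of two agents and one atom also applies to the corollaries.

\begin{theorem}\label{main}
Let there be at least two agents and at least one atom.
\begin{enumerate}
\item $\Th(\C)$ is many-one equivalent to $\Th(\A_\omega)$. The traces of formulas are exactly the sets of reals definable in $\A_\omega$. Both statements remain true if only shallow formulas are considered.
\item The set of plain formulas in $\Th(\C)$ is many-one equivalent to $\Th(\A_0)$. The traces of plain formulas are exactly the sets of reals definable in $\A_0$. Both statements remain true for the $[\cdot]$-free formulas, and for the shallow $[\cdot]$-free formulas.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{upper} and the computability of $r\mapsto x_r$. For the lower bounds, a formula $\sigma(v)$ of $\A_\omega$ is a formula of some $\A_k$. Compute $\gamma_k$ and $\sigma^*$ by Lemmas~\ref{jump} and~\ref{closure}. By (\ref{back}), the trace of $\sigma^*$ is the set defined by $\sigma$. Now let $\sigma$ be a sentence, so that it defines $2^\omega$ or $\emptyset$. Some cell of $\C$ satisfies $\gamma_k$, and each such cell $c$ belongs to $X_c$. Hence
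\[ \A_k\models\sigma\quad\mbox{iff}\quad(\gamma_k\imp\sigma^*)\in\Th(\C). \]
These formulas are shallow, and for $k=0$ they are also $[\cdot]$-free.
\end{proof}

An \emph{axiomatic system} is a set of rules $(\Gamma,\phi)$, where $\Gamma$ is any set of formulas. Axioms are the rules with $\Gamma=\emptyset$. We code rules by reals.

\begin{corollary}\label{noax}
No axiomatic system definable in $\A_\omega$ has $\Th(\C)$ as its set of theorems. If the system is definable in $\A_0$, the two sets differ on a shallow $[\cdot]$-free formula. In particular, some shallow $[\cdot]$-free formula is true throughout $\C$ and $\C'$ but is not in $APAL$.
\end{corollary}
\begin{proof}
A formula is a theorem iff it belongs to every set closed under the rules. So if the system is definable in $\A_k$, so is its set of theorems. If that set agreed with $\Th(\C)$ on the formulas $\gamma_k\imp\sigma^*$, then $\Th(\A_k)$ would be definable in $\A_k$. The last claim follows from the soundness of $APAL$ and Lemma~\ref{same}.
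\end{proof}

\begin{corollary}
Some shallow formula is equivalent to no plain formula, and hence to no $[\cdot]$-free formula. For each $k$, some shallow formula is equivalent to no formula of rank at most $k$. This holds for equivalence on $\C$, and therefore for equivalence on all models.
\end{corollary}
\begin{proof}
The trace of $\tau_{k+1}$ is $T_{k+1}$, which is not definable in $\A_k$. Apply Lemma~\ref{upper}.
\end{proof}

\begin{corollary}\label{sets}
The truth set in $\C$ of some shallow formula is not projective. There is a shallow $[\cdot]$-free formula that belongs to $\Th(\C)$ iff every real is constructible.
\end{corollary}
\begin{proof}
The set $T_1$ is a continuous preimage of $\|\tau_1\|^\C$. The set of constructible reals is $\Sigma^1_2$ \cite[Chapter~25]{jech}. So a sentence $\sigma$ of $\A_0$ says that every real is constructible, and we take $\gamma_0\imp\sigma^*$.
\end{proof}

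The second formula belongs to $\Th(\C)$ in the constructible universe, and ceases to do so when a Cohen real is added. Forcing cannot change membership in $APAL$, which is a $\Pi^1_1$ set. For the smallest fragment in Theorem~\ref{main}, the contrast with validity on all models is sharper still.

\begin{proposition}
If $Atm$ is infinite, the shallow $[\cdot]$-free formulas valid on all models form a recursively enumerable set.
\end{proposition}
\begin{proof}
Use a first-order language with one sort for worlds and one for sets of worlds. Translate such a formula $\phi$ in the standard way, reading $\Box\chi$ as: $\chi$ holds in the restriction to each set containing the current world. Take axioms saying that each $R_g$ is an equivalence relation, and that the sets include each $V(q)$ and are closed under the Boolean operations and the operations interpreting the $K_g$. A model together with its epistemically definable sets satisfies these axioms. The translation is correct for it, because every $\Box$ in $\phi$ is evaluated in the original model. Conversely, in a countable structure satisfying the axioms, reinterpret the atoms not occurring in $\phi$ so that they enumerate the sets. The sets are then exactly the epistemically definable ones. By the L\"owenheim--Skolem theorem, $\phi$ is valid iff its translation follows from the axioms.
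\end{proof}

\section{Conclusion}

We have determined the complexity of arbitrary announcements on the canonical epistemic model, for at least two agents and one atom. Neither assumption can be dropped: with one agent every formula is equivalent to an epistemic formula \cite{bal08}, and without atoms all worlds are bisimilar. The result shows that the use of theories in \cite{bd} is essential. The model of all maximal finitely consistent sets has a different logic, and no system of rules definable in $\A_\omega$ axiomatizes it. Our lower bounds use compactness, so they say nothing about finitary axiomatizations for the class of all models. They also use announcements that no agent need know to be true, and we leave open whether they hold for group and coalition announcements.

\end{document}
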